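\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb,enumitem,natbib,algorithm,algorithmic,geometry}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Risk}{\mathrm{Risk}}
\newcommand{\negl}{\mathrm{negl}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Neff}{N_{\mathrm{eff}}}

\title{On the Provable Cost of Task-Agnostic Pretraining}
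\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pretraining condenses a corpus into a model before any downstream label is seen. Statistical theory suggests that this costs nothing: under the informative condition of Ge, Tang, Fan and Jin, a checkpoint no longer than the description of the latent variable model retains what the task needs. We show that this fails for polynomial-time learners, and we determine what replaces it. We study models whose feature is computationally hidden in the corpus but is exposed by a few labels, with an arbitrary convex symmetric relation between the pretraining target and the downstream target. We prove that every efficient method that outputs $B$ bits, from any polynomial amount of data, is matched up to a polylogarithmic factor in excess risk by keeping $O(B)$ randomly chosen raw examples. Model size therefore obeys the scaling law of sample size. For a $\kappa^{-1}$-informative model with $D$ parameters, $m$ unlabeled examples and $n$ labels, the best efficient excess risk is $\min\{1,D/(n+\min\{m,B\}/\kappa^2)\}$, up to the bit length of one example. Without the time limit, the dependence on $B/D$ is exponential. We instantiate the results for noisy parities and Gaussian single-index models under standard hardness assumptions, and show that gaps of this kind exist exactly when one-way functions do.
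\end{abstract}

\section{Introduction}

Large learning systems are built in two phases. A corpus is first condensed into a model. The model, without the corpus, is later adapted to a task from a few labels. In practice the size of this model matters a great deal. Larger pretrained models need fewer labels \citep{chen,hernandez}, and model size and corpus size are best increased together \citep{hoffmann}. Yet once the task is known, the large model can often be distilled into a much smaller one \citep{chen}.

\citet{ge} gave a general explanation of why the first phase helps. They consider a class $\Phi$ of latent variable models and a class $\Psi$ of downstream tasks, with complexities $\cC_\Phi$ and $\cC_\Psi$. Under a $\kappa^{-1}$-informative condition, maximum likelihood on $m$ unlabeled examples followed by empirical risk minimization on $n$ labels has excess risk $\tilde O(\kappa\sqrt{\cC_\Phi/m}+\sqrt{\cC_\Psi/n})$. In this account the pretrained model is an element of $\Phi$ and takes about $\cC_\Phi$ bits to write down, so there is no reason for it to grow with the corpus. The account ignores running time, however. An efficient learner may be unable to see the relevant structure in the corpus until the labels point to it. This leads to the question we study:

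\textbf{How much of a corpus can efficient pretraining preserve in $B$ bits, if the labels arrive only afterwards?}

We answer it, up to logarithmic factors, for a general family of models inside the framework of \citet{ge}. Both the pretraining target and the downstream target are obtained by applying unknown \emph{heads} to a common feature of the input. The feature is \emph{hidden}: efficient algorithms cannot predict it from the corpus, although a few labels identify it. The pair of heads may range over any convex symmetric set. This covers linear models, smoothness classes, norm balls and linear relations between the two tasks.

Our main result (Theorem~\ref{thm:main}) is that, in all these models, \emph{one bit of checkpoint is worth at most a constant number of raw examples}. If an efficient learner reaches excess risk $\eps^2$ with a $B$-bit checkpoint, then a random subsample of $O(B)$ examples suffices for excess risk $\tilde O(\eps^2)$. The learner may use any architecture, any objective and any polynomial amount of data.

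As a consequence, minimax lower bounds in the number of examples become lower bounds in the size of the model. For a $\kappa^{-1}$-informative model with $D$ parameters, the best efficient excess risk under squared loss is
\[
\min\Big\{1,\ \frac{D}{\,n+\min\{m,B\}/\kappa^2\,}\Big\},
\]
up to the bit length of one example (Theorem~\ref{thm:law}). With few labels, risk $\eps^2$ thus requires a checkpoint of order $\kappa^2D/\eps^2$ bits. A learner with unlimited time needs only $O(D\log(2/\eps))$ bits, and an efficient learner that sees the labels first needs only $\tilde O(D)$ bits of memory. So in these models efficiency forces all three of the phenomena above: larger checkpoints save labels, they must grow in proportion to the data, and they can be shrunk once the task is known.

We verify the hidden feature condition for noisy parities (Section~\ref{sec:parity}) and for Gaussian single-index models (Section~\ref{sec:index}). We also show that one-way functions are necessary and sufficient for such a gap (Theorem~\ref{thm:owf}).

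\subsection{Related work}

\paragraph{Statistical theory of pretraining.}
Our setup follows \citet{ge}. More recently, \citet{tinati} derive the asymptotics of two-stage estimation, and \citet{njaradi} determine the best representation size for principal components followed by a linear probe. These works analyze particular procedures. \citet{azar} and \citet{dughmi} study computational aspects of learning from labeled and unlabeled data together, with no checkpoint in between.

\paragraph{Scaling laws and memorization.}
\citet{zhu} determine the minimax rate of nonparametric estimation when the estimate must fit in $B$ bits. There, and in the solvable scaling models of \citet{michaud} and \citet{lin}, the cost of a small model is an approximation error, and its exponent is larger than the exponent for data. We show that efficiency can force the two exponents to coincide. \citet{brown} prove that learners must memorize examples when the data are too scarce to reveal which parts matter. Our lower bounds persist when the data determine the model completely.

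\paragraph{Cryptographic limits on compression.}
The closest earlier result is that of \citet{garg}. They use cryptography to construct supervised tasks on which efficient learners need many more parameters than unbounded ones. Incompressible encryption \citep{dziembowski,guan} similarly provides ciphertexts that cannot be usefully shortened before the key is revealed. We share with these works the strategy of passing to an indistinguishable experiment with more entropy. They design an object to be incompressible. We treat i.i.d.\ samples from regression models, allow any polynomial number of them, and identify the optimal tradeoff for every convex symmetric class. In our models the final predictor is small, and only the checkpoint must be large.

\paragraph{Sources of the techniques.}
Our reduction uses complex Riesz products from harmonic analysis \citep{zygmund} and the information argument for the index problem in one-way communication \citep[cf.][]{kremer}. The step from information bounds to estimators is in the spirit of the theorem that two-point bounds are tight for a linear functional over a convex class \citep{donoho,polyanskiy}. It uses the chain rule as in \citet{yang}. The converse in Theorem~\ref{thm:owf} follows the principle of \citet{levin} that average-case learning is easy without one-way functions.

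\section{Problem Setup}\label{sec:setup}

\paragraph{Notation.}
Everything is indexed by a size parameter $D$, and claims are for sufficiently large $D$. \emph{Polynomial} means $D^{O(1)}$, and \emph{negligible}, written $\negl$, means $D^{-\omega(1)}$. An \emph{efficient} algorithm is a randomized circuit of polynomial size. Two distributions are \emph{indistinguishable} if every efficient test has negligible advantage. The quantities $m,n,B,\kappa,1/\eps$ are at least $1$ and at most polynomial, with arbitrary exponents. Constants in $O(\cdot)$ may depend on these exponents. Mutual information $I(\cdot\,;\cdot)$ is measured in nats.

An input $x=(v,w)$ has two independent parts. The \emph{context} $v$ has law $\nu$ on a finite set $\V$, with inverse polynomial minimum mass; $\V$ may be a single point. The part $w$ has a fixed, efficiently samplable law $P$. A \emph{key} $h$ is drawn uniformly from an efficiently samplable set $\cH\subseteq\{\pm1\}^r$, where $r\le D$. It determines an efficiently samplable, possibly noisy \emph{feature} $b\sim K_h(\cdot\mid w)$, which takes $q\ge2$ values. We set $D=q|\V|$.

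A \emph{head} is a function $\xi(v,b)\in[-1,1]$ with $\sum_b\xi(v,b)=0$ for every $v$. For any function $\xi$ and any distribution $\mu$ on $\V$, write
\[
f_{h,\xi}(x)=\E[\xi(v,b)\mid x],\qquad
\|\xi\|_\mu^2=\sum_v\mu(v)\,\frac1q\sum_b\xi(v,b)^2 .
\]
We abbreviate $\|\cdot\|=\|\cdot\|_\nu$, and write $\|\cdot\|_v$ when $\mu$ is the point mass at $v$.

The latent variable model is indexed by $\phi=(h,\theta)$, where $\theta=(\theta^s,\theta^y)$ belongs to a known set $\Theta$ of pairs of heads. Given $x$, the side information $s$ and a latent bit $u$ are independent signs with
\[
\E[s\mid x]=f_{h,\theta^s}(x),\qquad \E[u\mid x]=f_{h,\theta^y}(x).
\]
The representation is $z=(w,u)$. A task $\psi\in\cH$ produces a label $y\in\{\pm1\}$ from $z$ with $\E[y\mid z]=(u+a_\psi(w))/2$, where $a_\psi(w)\in[-1,1]$ is efficiently computable. In our examples $a_\psi$ is a halfspace. The task of interest is $\psi=h$, so the optimal predictor under squared loss is
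\[
g^*(x)=\tfrac12\big(f_{h,\theta^y}(x)+a_h(w)\big).
\]
The \emph{corpus} consists of $m$ independent copies of $(x,s)$. There are also $n$ independent labeled examples $(x,y)$.

For a set $\Xi$ of heads, let $\Theta_\kappa(\Xi)=\{(\xi/\kappa,\xi):\xi\in\Xi\}$. In this special case, any two parameters satisfy
\[
\TV\big(\mathbb P_\phi(x,z),\mathbb P_{\phi'}(x,z)\big)=\tfrac12\E|f_{h,\xi}-f_{h',\xi'}|
=\kappa\,\TV\big(\mathbb P_\phi(x,s),\mathbb P_{\phi'}(x,s)\big).
\]
The model is then $\kappa^{-1}$-informative in the sense of \citet{ge}, with the trivial transformation group.

\paragraph{Learning algorithm.}
A \emph{two-phase learner} first maps the corpus to a checkpoint $M\in\{0,1\}^B$. It then maps $M$, the labeled examples and a test input $x$ to a prediction $\hat g(x)\in[-1,1]$. It is efficient if both maps are. Both phases may know $\Theta$ and may share random bits, which are not counted in $B$. Everything else that is kept is counted, whether it is a weight or a retrieval index. A \emph{joint learner} receives the corpus and the labels together. The excess risk of a learner is
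\[
\Risk(\theta)=\E(\hat g(x)-y)^2-\E(g^*(x)-y)^2=\E(\hat g(x)-g^*(x))^2,
\]
averaged over the key, the data and the random bits. We write $\Risk(\Theta)=\sup_{\theta\in\Theta}\Risk(\theta)$.

We compare all learners with Algorithm~\ref{alg}, whose first phase learns nothing. When $\mu=\nu$, it can simply store the first $m'$ examples. For other $\mu$, a polynomially large corpus contains the required examples except with negligible probability.

\begin{algorithm}[t]
\caption{Subsample, then fine-tune}\label{alg}
\begin{algorithmic}[1]
\STATE {\bf Parameters:} a distribution $\mu$ on $\V$, a budget $m'$, and an estimator of $\theta^y$.
\STATE Draw $m'$ contexts from $\mu$. For each, store an unused corpus example with that context.
\STATE Recover the key $h$ from $n_0$ labeled examples, as in Assumption~\ref{ass}(iii).
\STATE Apply the estimator to $h$, the stored examples and the other labels, obtaining $\hat\xi\in[-1,1]^D$.
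\STATE {\bf Output:} $\hat g=(f_{h,\hat\xi}+a_h)/2$.
\end{algorithmic}
\end{algorithm}

\paragraph{Complexity measures.}
Let $\mathcal N(\Xi,\eps)$ be the size of a smallest $\eps$-net of $\Xi$ in $\|\cdot\|$, and put $\cC_\Phi(\eps)=r+\lceil\log_2\mathcal N(\Xi,\eps)\rceil$. Let $\ell$ be the number of bits used to store one corpus example.

\section{Main Results}\label{sec:main}

We first state the condition on the feature and record what is possible with unlimited time. We then give the main theorem and the scaling law. Section~\ref{sec:owf} shows that a hardness assumption cannot be avoided.

\paragraph{Hidden features.}
The following condition says that the feature is invisible without the key, is visible with the key, and is unlocked by the labels.

\begin{assumption}[Hidden feature condition]\label{ass}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item For a random key and every polynomial $m$, independent samples $(w_i,b_i)_{i\le m}$ are indistinguishable from $(w_i,b_i')_{i\le m}$, where the $b_i'$ are independent and uniform.
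\item There are efficiently computable maps $\varphi_h$ and a doubly stochastic $q\times q$ matrix $A$, with diagonal entries at least $3/4$, such that for all $h,c,c'$,
\[
\big|\mathbb P(\varphi_h(w)=c,\ b=c')-A_{cc'}/q\big|\le\negl .
\]
\item An efficient algorithm recovers $h$ from $n_0$ labeled examples, except with negligible probability, for every key and every pair of heads.
\end{enumerate}
\end{assumption}

Being unable to learn does not by itself imply being unable to compress. Suppose that the law of $w$ could depend on the key, and let $w$ consist of a public key and an additively homomorphic encryption of a sign $b$. The feature is then hidden. Yet an efficient algorithm can store a short encryption of the sufficient statistic $\sum_is_ib_i$. Our proof uses the fact that $P$ is the same for all keys.

\paragraph{Guarantees without a time limit.}
For an informative model, the description of one element of $\Phi$ is an adequate checkpoint. The next statement is a fast-rate version of the guarantee of \citet{ge} for our setting.

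\begin{proposition}\label{prop:unbounded}
Under Assumption~\ref{ass}, a two-phase learner with unlimited time, $B=\cC_\Phi(\eps)$ and $n=n_0$ achieves $\Risk(\Theta_\kappa(\Xi))=O\big(\eps^2+\kappa^2\cC_\Phi(\eps)/m\big)$.
\end{proposition}

\paragraph{Limits of efficient pretraining.}
With a time limit, no checkpoint is much more useful than a subsample.

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass} holds, that $\Theta$ is convex, and that $\Theta=-\Theta$. Suppose that an efficient two-phase learner with a $B$-bit checkpoint, $n$ labels and a corpus of any polynomial size has $\Risk(\Theta)\le\eps^2$. Then there are a distribution $\mu$ and an estimator for which Algorithm~\ref{alg}, with
\[
O(B+\log^2D)\ \text{stored examples}\qquad\text{and}\qquad n_0+O(n+\log^2D)\ \text{labels},
\]
has $\Risk(\Theta)=O(\eps^2\log^2D)$.
\end{theorem}

When $\V$ is a single point, the subsample does not depend on $\Theta$. The first $O(B+\log^2D)$ examples of the corpus then compete with every efficient $B$-bit checkpoint, on all convex symmetric classes at once. With several contexts, the only further step that is needed is to reweight them. The estimator in the theorem is not claimed to be efficient. It is efficient in all the applications below.

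The proof has two parts. In the first, we replace the noise in the corpus by many \emph{decoy} signals, each with its own key and head. A Riesz product combines them so that, from the viewpoint of any one signal, the others look like the noise that the model prescribes. An efficient learner does not notice the change. It cannot know which signal the labels will concern, so it must divide its $B$ bits among all of them. This bounds the information that it keeps about any one head. In the second part, we show that information bounds of this form, valid for all priors, imply that a small sample suffices.

\paragraph{A scaling law in data and model size.}
For specific classes, the same argument loses no logarithmic factor. Define
\[
\Neff(B)=n+\min\{m,B\}/\kappa^2 .
\]

\begin{theorem}\label{thm:law}
Suppose that Assumption~\ref{ass} holds, $\nu$ is uniform, $\Xi$ is the set of all heads, and $\Theta=\Theta_\kappa(\Xi)$.
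\begin{enumerate}[label=(\alph*)]
\item Every efficient two-phase learner has $\Risk(\Theta)=\Omega\big(\min\{1,D/\Neff(B)\}\big)$.
\item If $n\ge2n_0$, an efficient version of Algorithm~\ref{alg} has $\Risk(\Theta)=O\big(\min\{1,D/\Neff(B/\ell)\}\big)$ with a $B$-bit checkpoint.
\item If $n\ge2n_0$, an efficient joint learner has $\Risk(\Theta)=O\big(\min\{1,D/(n+m/\kappa^2)\}\big)$. After finding the key, it makes one pass over the data and maintains $D$ counters.
\end{enumerate}
The constants are absolute.
\end{theorem}

Suppose that labels are scarce, $2n_0\le n\ll D/\eps^2$, and that the corpus is large. Then efficient pretraining needs $\Omega(\kappa^2D/\eps^2)$ bits to reach a small risk $\eps^2$, while Proposition~\ref{prop:unbounded} needs $O(D\log(2/\eps))$. The gap is present for $\kappa=1$. For large $\kappa$ it is an arbitrary polynomial already at constant accuracy. By (c), the cost arises only when efficiency is combined with the late arrival of the labels.

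\subsection{Necessity of a hardness assumption}\label{sec:owf}

The next result concerns all latent variable models, not only those of Section~\ref{sec:setup}. Call a family \emph{samplable with description length $C$} if polynomial-time algorithms can draw the parameters $(\phi,\psi)$ with $\phi\in\{0,1\}^C$, a corpus example given $\phi$, and a labeled example given $(\phi,\psi)$. The loss is bounded, and risks are averaged over $(\phi,\psi)$. One-way functions are understood to be secure against polynomial-size circuits.

\begin{theorem}\label{thm:owf}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Suppose that one-way functions exist, and fix an integer $c\ge2$. There is a samplable family with $C=O(D)$ on which an efficient joint learner has excess risk $o(1)$ from $D^{1/c}$ labels, while every efficient two-phase learner with $B\le D^c$ and $n\le D/7$ has excess risk $\Omega(1)$.
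\item Suppose that they do not exist. For every samplable family, efficient joint learner and inverse polynomial $\eps$, there is an efficient two-phase learner with $B=C$ and the same number of labels whose risk is larger by at most $\eps$, for infinitely many $D$.
\end{enumerate}
\end{theorem}

\section{Pretraining via Noisy Parities}\label{sec:parity}

Our first example is discrete. It gives a scaling law that is tight up to polylogarithmic factors.

\paragraph{Model setup.}
Let $v$ be uniform on $D/2$ contexts and $w$ uniform on $\{\pm1\}^r$, with $r\ge\log^2D$. Let $\cH$ consist of the keys with at least two entries equal to $-1$. Put
\[
\varphi_h(w)=\prod_{j:\,h_j=-1}w_j,\qquad a_h(w)=\sign\langle h,w\rangle,
\]
where $\sign0=0$. The feature $b$ is $\varphi_h(w)$, flipped with probability $1/4$. Thus the side information is a noisy parity whose correlation with the true parity depends on the context. The label is correlated with the same parity and with a halfspace.

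\paragraph{Hidden feature condition.}
The learning parity with noise (LPN) assumption \citep{blum} states that, for a uniform key, the pairs $(w_i,b_i)$ look uniform to circuits of size $\mathrm{poly}(r)$. Its subexponential form states that, for some $c>0$, circuits of size $2^{r^c}$ have advantage at most $2^{-r^c}$.

\begin{lemma}\label{lem:parity}
Assumption~\ref{ass} holds with $n_0=\lceil r\log^2D\rceil$ in each of two cases: under LPN with $r=\lceil D^\gamma\rceil$ for any fixed $\gamma\in(0,1)$, and under subexponential LPN with a suitable $r=\log^{O(1)}D$.
\end{lemma}

\paragraph{Theoretical results.}
Here $\ell=O(r)$, so Theorem~\ref{thm:law} gives the following.

\begin{corollary}
Assume subexponential LPN, take $r$ as in Lemma~\ref{lem:parity}, and let $n\ge2n_0$. For the class $\Theta$ of Theorem~\ref{thm:law}, the best excess risk of an efficient two-phase learner is
\[
\min\Big\{1,\ \frac{D}{n+\min\{m,B\}/\kappa^2}\Big\}
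\]
up to a factor $\log^{O(1)}D$.
\end{corollary}

\section{Pretraining via Single-Index Models}\label{sec:index}

Our second example has Gaussian inputs and a nonparametric head. Here the time limit changes the exponent of the scaling law.

\paragraph{Model setup.}
There is one context, and $q=D$. Let $r=\lceil D^\gamma\rceil$ for any fixed $\gamma\in(0,1)$. Let $w\sim\mathcal N(0,I_r)$, $\cH=\{\pm1\}^r$ and $a_h(w)=\sign\langle h,w\rangle$. The feature is the quantized phase
\[
b=\big\lfloor q\cdot\big((\sqrt r\,\langle h,w\rangle+e)\bmod1\big)\big\rfloor\in\mathbb Z_q,\qquad e\sim\mathcal N\big(0,(10q)^{-2}\big),
\]
and $\varphi_h(w)$ is the same expression with $e=0$. Both regression functions depend on the input only through $\langle h,w\rangle$. The pretraining link is periodic, and the downstream link also has a monotone component. For fixed $\beta\in(0,1]$, let $\Xi_\beta$ be the set of heads with
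\[
|\xi(b)-\xi(b')|\le\big(\mathrm{dist}(b,b')/q\big)^\beta,
\]
where the distance is cyclic. Algorithms read real numbers to polynomial precision. Storing each coordinate with $O(\log^2D)$ bits changes $\varphi_h(w)$ with negligible probability, so we may take $\ell=O(r\log^2D)$.

\paragraph{Hidden feature condition.}
We use the continuous learning with errors (CLWE) assumption of \citet{bruna}, with binary secrets. It states that, for every inverse polynomial Gaussian noise level, polynomially many pairs $(w,(\sqrt r\langle h,w\rangle+e)\bmod1)$ are indistinguishable from pairs whose second entry is independent and uniform. \citet{gupte} derive the hardness of CLWE with such secrets from the standard learning with errors assumption. \citet{song} used CLWE to show that periodic neurons are hard to learn.

\begin{lemma}\label{lem:index}
Under CLWE, Assumption~\ref{ass} holds with $n_0=\lceil r\log^2D\rceil$.
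\end{lemma}

\paragraph{Theoretical results.}

\begin{theorem}\label{thm:index}
Assume CLWE. Let $\Theta=\Theta_\kappa(\Xi_\beta)$, $n\ge2n_0$ and $\Neff(B)\le D$.
\begin{enumerate}[label=(\alph*)]
\item Every efficient two-phase learner has $\Risk(\Theta)=\Omega\big(\Neff(B)^{-2\beta/(2\beta+1)}\big)$.
\item An efficient version of Algorithm~\ref{alg} has $\Risk(\Theta)=O\big(\Neff(B/\ell)^{-2\beta/(2\beta+1)}\big)$.
\item With unlimited time, $\Risk(\Theta)=O(B^{-2\beta})$ is achievable if $B\ge2r$ and $m\ge\kappa^2B^{2\beta+1}$.
\end{enumerate}
\end{theorem}

For Lipschitz links and $\kappa=1$, the law in the model size is $B^{-2}$ with unlimited time and $B^{-2/3}$ in polynomial time.

Side information is not essential for the lower bound in $B$. Keeping only the inputs with $s=+1$ yields, up to negligible error, a plain unlabeled corpus with density $1+f_{h,\xi}/\kappa$ relative to $P$. This filtering is efficient, so the lower bound also applies to learners that receive such a corpus.

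\section{Conclusions}

The informative condition guarantees that a corpus contains what a task needs. It does not guarantee that this content can be packaged efficiently before the task is known. When the feature is hidden, the best efficient checkpoint is essentially a subsample, and model size must grow like sample size.

The results have three limitations. They concern hidden features, and do not show that the features of real corpora are hidden. They are minimax statements, and the difficult heads have a weak pretraining signal; we do not know whether Theorem~\ref{thm:main} extends to classes in which this signal is always strong. Finally, the upper and lower bounds on the checkpoint differ by the length $\ell$ of one example.

\begin{thebibliography}{99}\small
\bibitem[Azar and Nadler(2024)]{azar} E.~Azar and B.~Nadler. Semi-supervised sparse Gaussian classification: Provable benefits of unlabeled data. arXiv:2409.03335, 2024.
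\bibitem[Blum et~al.(1993)]{blum} A.~Blum, M.~Furst, M.~Kearns, and R.~Lipton. Cryptographic primitives based on hard learning problems. \emph{CRYPTO}, 1993.
\bibitem[Brown et~al.(2021)]{brown} G.~Brown, M.~Bun, V.~Feldman, A.~Smith, and K.~Talwar. When is memorization of irrelevant training data necessary for high-accuracy learning? \emph{STOC}, 2021.
\bibitem[Bruna et~al.(2021)]{bruna} J.~Bruna, O.~Regev, M.~J. Song, and Y.~Tang. Continuous LWE. \emph{STOC}, 2021.
\bibitem[Chen et~al.(2020)]{chen} T.~Chen, S.~Kornblith, K.~Swersky, M.~Norouzi, and G.~Hinton. Big self-supervised models are strong semi-supervised learners. \emph{NeurIPS}, 2020.
\bibitem[Donoho and Liu(1991)]{donoho} D.~Donoho and R.~Liu. Geometrizing rates of convergence, II. \emph{Annals of Statistics}, 1991.
\bibitem[Dughmi and Pour(2026)]{dughmi} S.~Dughmi and A.~F. Pour. Relatively smart II: Tractable or semi-supervised instance-optimal learning. arXiv:2609.10886, 2026.
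\bibitem[Dziembowski(2006)]{dziembowski} S.~Dziembowski. On forward-secure storage. \emph{CRYPTO}, 2006.
\bibitem[Fan(1953)]{fan} K.~Fan. Minimax theorems. \emph{Proceedings of the National Academy of Sciences}, 1953.
\bibitem[Garg et~al.(2022)]{garg} S.~Garg, S.~Jha, S.~Mahloujifar, M.~Mahmoody, and M.~Wang. Overparameterization from computational constraints. \emph{NeurIPS}, 2022.
\bibitem[Ge et~al.(2023)]{ge} J.~Ge, S.~Tang, J.~Fan, and C.~Jin. On the provable advantage of unsupervised pretraining. arXiv:2303.01566, 2023.
\bibitem[Goldreich et~al.(1986)]{ggm} O.~Goldreich, S.~Goldwasser, and S.~Micali. How to construct random functions. \emph{Journal of the ACM}, 1986.
\bibitem[Guan et~al.(2022)]{guan} J.~Guan, D.~Wichs, and M.~Zhandry. Incompressible cryptography. \emph{EUROCRYPT}, 2022.
\bibitem[Gupte et~al.(2022)]{gupte} A.~Gupte, N.~Vafa, and V.~Vaikuntanathan. Continuous LWE is as hard as LWE and applications to learning Gaussian mixtures. \emph{FOCS}, 2022.
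\bibitem[Gy\"orfi et~al.(2002)]{gyorfi} L.~Gy\"orfi, M.~Kohler, A.~Krzy\.zak, and H.~Walk. \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer, 2002.
\bibitem[H{\aa}stad et~al.(1999)]{hill} J.~H{\aa}stad, R.~Impagliazzo, L.~Levin, and M.~Luby. A pseudorandom generator from any one-way function. \emph{SIAM Journal on Computing}, 1999.
\bibitem[Hernandez et~al.(2021)]{hernandez} D.~Hernandez, J.~Kaplan, T.~Henighan, and S.~McCandlish. Scaling laws for transfer. arXiv:2102.01293, 2021.
\bibitem[Hoffmann et~al.(2022)]{hoffmann} J.~Hoffmann et~al. Training compute-optimal large language models. arXiv:2203.15556, 2022.
\bibitem[Impagliazzo and Levin(1990)]{levin} R.~Impagliazzo and L.~Levin. No better ways to generate hard NP instances than picking uniformly at random. \emph{FOCS}, 1990.
\bibitem[Impagliazzo and Luby(1989)]{luby} R.~Impagliazzo and M.~Luby. One-way functions are essential for complexity based cryptography. \emph{FOCS}, 1989.
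\bibitem[Kolmogorov and Tikhomirov(1959)]{kt} A.~Kolmogorov and V.~Tikhomirov. $\eps$-entropy and $\eps$-capacity of sets in function spaces. \emph{Uspekhi Matematicheskikh Nauk}, 1959.
\bibitem[Kremer et~al.(1999)]{kremer} I.~Kremer, N.~Nisan, and D.~Ron. On randomized one-round communication complexity. \emph{Computational Complexity}, 1999.
\bibitem[Lin et~al.(2024)]{lin} L.~Lin, J.~Wu, S.~Kakade, P.~Bartlett, and J.~Lee. Scaling laws in linear regression: Compute, parameters, and data. \emph{NeurIPS}, 2024.
\bibitem[Michaud et~al.(2023)]{michaud} E.~Michaud, Z.~Liu, U.~Girit, and M.~Tegmark. The quantization model of neural scaling. \emph{NeurIPS}, 2023.
\bibitem[Njaradi et~al.(2026)]{njaradi} V.~Njaradi, C.~Domin\'e, R.~Swanson, M.~Mondelli, and A.~Saxe. Optimal representation size: High-dimensional analysis of pretraining and linear probing. arXiv:2605.20105, 2026.
\bibitem[Polyanskiy and Wu(2019)]{polyanskiy} Y.~Polyanskiy and Y.~Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.
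\bibitem[Song et~al.(2021)]{song} M.~J. Song, I.~Zadik, and J.~Bruna. On the cryptographic hardness of learning single periodic neurons. \emph{NeurIPS}, 2021.
\bibitem[Tinati and Tu(2026)]{tinati} M.~Tinati and S.~Tu. On the asymptotics of self-supervised pre-training: Two-stage M-estimation and representation symmetry. arXiv:2603.27631, 2026.
\bibitem[Yang and Barron(1999)]{yang} Y.~Yang and A.~Barron. Information-theoretic determination of minimax rates of convergence. \emph{Annals of Statistics}, 1999.
\bibitem[Zhu and Lafferty(2018)]{zhu} Y.~Zhu and J.~Lafferty. Quantized minimax estimation over Sobolev ellipsoids. \emph{Information and Inference}, 2018.
\bibitem[Zygmund(1959)]{zygmund} A.~Zygmund. \emph{Trigonometric Series}. Cambridge University Press, 1959.
\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:main}}

Section~\ref{app:pre} collects elementary facts and proves Proposition~\ref{prop:unbounded}. Section~\ref{app:decoy} contains the computational part of the main argument, and Section~\ref{app:halving} the statistical part. They are combined in Section~\ref{app:main}. Sections~\ref{app:law} and~\ref{app:owf} prove Theorems~\ref{thm:law} and~\ref{thm:owf}.

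\subsection{Preliminaries and proof of Proposition~\ref{prop:unbounded}}\label{app:pre}

A \emph{prior} is a finitely supported distribution on $\Theta$. A \emph{channel} assigns to each input $\theta$ a finitely supported distribution on $\R^D$.

Let $A$ act on the second argument of a function, so that $(A\xi)(v,c)=\sum_{c'}A_{cc'}\xi(v,c')$. Write $A=\frac34I+\frac14A'$. The matrix $A'$ is doubly stochastic, hence a contraction. Also, $b$ takes each value with probability at most $2/q$. With Jensen's inequality, these facts give, for all $\xi$, $\mu$ and $h$,
\begin{equation}\label{eq:norms}
\|A\xi\|_\mu\ge\tfrac12\|\xi\|_\mu,\qquad \E f_{h,\xi}(x)^2\le2\|\xi\|^2 .
\end{equation}

\paragraph{Heads and predictors.}
Once the key is known, the two are interchangeable. By \eqref{eq:norms}, the predictor $(f_{h,\hat\xi}+a_h)/2$ has excess risk at most $\frac12\|\hat\xi-\theta^y\|^2$. It can be evaluated efficiently, to any inverse polynomial accuracy, by sampling from $K_h$.

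Conversely, given a predictor $\hat g$, define
\[
\hat\zeta(v,c)=\E_w\big[2\hat g(v,w)-a_h(w)\,\big|\,\varphi_h(w)=c\big],\qquad \hat\xi=A^{-1}\hat\zeta .
\]
By Assumption~\ref{ass}(ii), $\varphi_h(w)$ is uniform and the same conditional expectation for $g^*$ equals $A\theta^y$, both up to negligible errors. Jensen's inequality and \eqref{eq:norms} give
\begin{equation}\label{eq:extract}
\|\hat\xi-\theta^y\|^2\le16\,\E_x(\hat g(x)-g^*(x))^2+\negl .
\end{equation}

\paragraph{Reduced examples.}
Given the key, replace a corpus example by $(v,c,s)$, where $c=\varphi_h(w)$. Replace a labeled example by $(v,c,\tilde y)$, where $\tilde y$ is a random sign with mean $(2y-a_h(w))/3$. Up to negligible total variation, $c$ is uniform and independent of $v$, and
\begin{equation}\label{eq:reduced}
\E[s\mid v,c]=(A\theta^s)(v,c),\qquad \E[\tilde y\mid v,c]=\tfrac13(A\theta^y)(v,c).
\end{equation}
In upper bounds we treat these laws as exact and the key as correctly recovered. There are polynomially many examples and the loss is bounded, so this changes the risk negligibly.

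\paragraph{Minimax theorem.}
We use the following result of \citet{fan}. Let $X$ be a compact convex subset of a Euclidean space and $Y$ a convex set. If a real function $G(x,y)$ is convex and continuous in $x$ and concave in $y$, then $\min_x\sup_yG=\sup_y\min_xG$.

\begin{proof}[Proof of Proposition~\ref{prop:unbounded}]
Regress $s$ on $x$ by least squares over the functions $f_{h',\xi'}/\kappa$, where $h'\in\cH$ and $\xi'$ lies in the net. Store the minimizer $\hat f/\kappa$. For responses and functions bounded by $1$, least squares over a finite class $\mathcal F$ has expected squared error at most twice the best in the class, plus $O((1+\log|\mathcal F|)/m)$ \citep[Theorem~7.1]{gyorfi}. With \eqref{eq:norms}, this gives $\E(\hat f-f_{h,\xi})^2=O(\eps^2+\kappa^2\cC_\Phi(\eps)/m)$. The second phase recovers $h$ from the labels and predicts $(\hat f+a_h)/2$.
\end{proof}

\subsection{Hiding decoys in the noise}\label{app:decoy}

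For a prior $\pi$ and an integer $t\ge1$, define
\[
\delta(\pi,t)=\max_{\theta_1\in\operatorname{supp}\pi,\ v,\ b_1}\E\big[e^{2\Sigma}\,\mathbf 1\{\Sigma>1/3\}\big],\qquad
\Sigma=\sum_{l=1}^t\theta_l^s(v,b_l)^2 .
\]
The expectation is over independent $\theta_2,\dots,\theta_t\sim\pi$ and independent uniform $b_2,\dots,b_t$.

\begin{lemma}\label{lem:decoy}
Suppose that Assumption~\ref{ass} holds. Fix an efficient two-phase learner and a polynomial bound on $t$. For every prior $\pi$ and every such $t$, there is a channel $\theta\mapsto\hat\xi$ such that
\begin{align}
\E\big[\|\hat\xi-\theta^y\|^2\,\big|\,\theta\big]&\le16\big(\Risk(\theta)+m\,\delta(\pi,t)\big)+\negl
&&\text{for all }\theta\in\operatorname{supp}\pi,\label{eq:dist}\\
I(\theta;\hat\xi)&\le B/t+n\,\E\|\theta^y\|^2&&\text{when }\theta\sim\pi.\label{eq:info}
\end{align}
The negligible term does not depend on $\pi$, $t$ or $\theta$.
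\end{lemma}

\begin{proof}
\emph{The decoy experiment.}
Draw independent keys $h_1,\dots,h_t$ and independent $\theta_1,\dots,\theta_t\sim\pi$. Generate each corpus example as follows. Draw $x=(v,w)$, and draw $b_l\sim K_{h_l}(\cdot\mid w)$ independently for $l\le t$. Put
\[
F=\frac12\operatorname{Im}\prod_{l=1}^t\big(1+2\mathrm i\,\theta_l^s(v,b_l)\big),\qquad \mathrm i^2=-1 .
\]
Let $\bar F$ be $F$ clipped to $[-1,1]$, and let $s$ be a sign with mean $\bar F$. Generate the labeled sample $L$ and the test example from the model $(h_1,\theta_1)$. Run the learner, with random bits $\omega$, to obtain $M$ and $\hat g$. Obtain $\hat\xi$ from $\hat g$ and $h_1$ as in \eqref{eq:extract}. The channel is the conditional law of $\hat\xi$ given $\theta_1$. It has finite support because the learner is a finite circuit.

\emph{Step 1: the decoy features can be replaced by noise.}
Define the \emph{comparison experiment} in the same way, except that $b_2,\dots,b_t$ are independent and uniform in every example. Fix $\theta_1,\dots,\theta_t$, and pass from one experiment to the other by changing one index $l\ge2$ at a time.

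Two consecutive experiments define a test for Assumption~\ref{ass}(i). The test uses its samples $(w_i,b_i)_{i\le m}$ for the inputs and the $l$-th features of the corpus. It draws all other keys itself, including $h_1$, and generates the remaining variables. It then runs the learner and accepts with probability $(\hat g(x)-y)^2/4$. The heads can be built into the circuit to polynomial precision, at negligible cost in total variation.

The size of this test is bounded by a polynomial that does not depend on the heads. The largest advantage of a circuit of that size is negligible, since we may choose the best circuit for each $D$. Summing over $l$, the expected test losses in the two experiments differ negligibly. The loss of $g^*$ is the same in both, so the excess risks also differ negligibly.

\emph{Step 2: the comparison experiment is close to the true model.}
Heads have mean zero under a uniform feature. In the comparison experiment, conditionally on the heads, $x$ and $b_1$, the factors with $l\ge2$ are therefore independent with mean $1$. The conditional mean of $F$ is
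\[
\tfrac12\operatorname{Im}\big(1+2\mathrm i\,\theta_1^s(v,b_1)\big)=\theta_1^s(v,b_1).
\]
Averaging over $b_1$ gives $f_{h_1,\theta_1^s}(x)$, which is the mean of $s$ in the true model. So, given $h_1$ and the heads, the corpus examples are independent, and each is within total variation $\frac12\E|F-\bar F|$ of a true example.

Since $|1+2\mathrm ia|\le e^{2a^2}$ for real $a$, we have $|F|\le\frac12e^{2\Sigma}$. This is less than $1$ when $\Sigma\le1/3$. Hence $|F-\bar F|\le\frac12e^{2\Sigma}\mathbf 1\{\Sigma>1/3\}$. After averaging over $\theta_2,\dots,\theta_t$, the whole corpus is within total variation $m\,\delta(\pi,t)/4$ of a true corpus. The loss lies in $[0,4]$. Together with Step~1, the excess risk in the decoy experiment, given $\theta_1$, is at most $\Risk(\theta_1)+m\,\delta(\pi,t)+\negl$. Now \eqref{eq:extract} gives \eqref{eq:dist}.

\emph{Step 3: information.}
Write $\mathbf h=(h_1,\dots,h_t)$. The estimate $\hat\xi$ is a function of $(M,L,\mathbf h,\omega)$, and $(\mathbf h,\omega)$ is independent of the heads. Therefore
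\[
I(\theta_1;\hat\xi)\le I(\theta_1;M\mid\mathbf h,\omega)+I(\theta_1;L\mid M,\mathbf h,\omega).
\]
The decoy corpus is generated symmetrically from the $t$ pairs $(h_l,\theta_l)$, and the $\theta_l$ are independent. Hence
\[
t\,I(\theta_1;M\mid\mathbf h,\omega)=\sum_{l=1}^tI(\theta_l;M\mid\mathbf h,\omega)\le I(\theta_1,\dots,\theta_t;M\mid\mathbf h,\omega)\le B\ln2 .
\]
Given $(h_1,\theta_1)$, the sample $L$ is independent of $(M,\mathbf h,\omega)$. The second term is thus at most the expected divergence of its law from the law of a labeled sample with key $h_1$ and head zero. Signs with means $(f+a)/2$ and $a/2$, where $|a|\le1$, have $\chi^2$-divergence $(f/2)^2/(1-a^2/4)\le f^2/3$. By \eqref{eq:norms}, the second term is at most $n\,\E\|\theta^y\|^2$. This proves \eqref{eq:info}.
\end{proof}

\subsection{From information bounds to an estimator}\label{app:halving}

Call a channel on $\Theta$ \emph{$\eta$-accurate} if $\E[\|\hat\xi-\theta^y\|^2\mid\theta]\le\eta^2$ for every $\theta\in\Theta$. Let $R_\eta(\pi)$ be the infimum of $I(\theta;\hat\xi)$ over such channels, with $\theta\sim\pi$. A channel that is accurate on the support of $\pi$ extends to $\Theta$ by setting $\hat\xi=\theta^y$ elsewhere. Mutual information is concave in the input law, and the set of accurate channels does not depend on $\pi$. So $R_\eta$ is finite and concave.

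\begin{lemma}\label{lem:halving}
Let $\Theta$ be convex and symmetric, $\|\cdot\|_*$ a seminorm on pairs of functions, and $N$ a positive integer. Let $(Q_\theta)_{\theta\in\Theta}$ be distributions on a finite set that depend affinely on $\theta$. Suppose that, for all $\theta,\theta'\in\Theta$ and all priors $\pi$,
\begin{equation}\label{eq:hyp}
\KL(Q_\theta\,\|\,Q_{\theta'})\ge\|\theta-\theta'\|_*^2/N,\qquad
R_\eta(\pi)\le\eps^2+\E_\pi\|\theta\|_*^2 .
\end{equation}
Let $k=\lceil\log_4(\eps^{-2}D\ln(3/\eps))\rceil$. Then some estimator $\hat\xi\in[-1,1]^D$ based on $kN$ independent draws from $Q_\theta$ satisfies
\[
\sup_{\theta\in\Theta}\E\|\hat\xi-\theta^y\|^2\le9\eps^2+4k\eta^2 .
\]
\end{lemma}

\begin{proof}
The estimators form a compact convex set, and the risk is convex and continuous in the estimator. By the minimax theorem, it suffices to bound the Bayes risk under an arbitrary prior.

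We give the estimator advice about $\theta$, and then remove the advice in $k$ rounds. After round $j$ we have an initial segment $\cD_j$ of at most $jN$ draws, and a finitely valued variable $U_j$. Given $\theta$, the later draws are independent of $(U_j,\cD_j)$. Put
\[
H_j=I(\theta;U_j\mid\cD_j),\qquad e_j=\E\big\|\theta^y-\E[\theta^y\mid U_j,\cD_j]\big\|^2 .
\]
Initially $\cD_0$ is empty, and $U_0$ is $\theta^y$ with each entry rounded towards zero to a multiple of $\eps$. Thus $H_0\le D\ln(3/\eps)$ and $e_0\le\eps^2$. We will arrange that
\begin{equation}\label{eq:rec}
H_{j+1}\le H_j/4+2\eps^2,\qquad e_{j+1}\le e_j+4\eta^2 .
\end{equation}

Let $O_1,\dots,O_N$ be the next $N$ draws. The chain rule and data processing give
\[
\sum_{i=1}^NI(U_j;O_i\mid\cD_j,O_{<i})=I(U_j;O_1,\dots,O_N\mid\cD_j)\le H_j .
\]
Choose an index $i$ whose term is at most $H_j/N$. This index is not random. Set
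\[
\cD_{j+1}=(\cD_j,O_{<i}),\qquad \bar\theta=\E[\theta\mid U_j,\cD_{j+1}],\qquad \tilde\theta=\E[\theta\mid\cD_{j+1}].
\]
Because $Q_\theta$ is affine, the law of $O_i$ is $Q_{\bar\theta}$ given $(U_j,\cD_{j+1})$, and it is $Q_{\tilde\theta}$ given $\cD_{j+1}$. The chosen term therefore equals $\E\,\KL(Q_{\bar\theta}\,\|\,Q_{\tilde\theta})$. Put $\Delta=(\bar\theta-\tilde\theta)/2$, which lies in $\Theta$ by convexity and symmetry. The first inequality in \eqref{eq:hyp} gives $\E\|\Delta\|_*^2\le H_j/4$.

For each value of $\cD_{j+1}$, the conditional law of $\Delta$ is a prior. Choose an $\eta$-accurate channel whose information under this prior is within $\eps^2$ of the infimum. Let $U_{j+1}$ be its output on $\Delta$, using fresh randomness. Data processing and the second inequality in \eqref{eq:hyp} give
\[
H_{j+1}\le I(\Delta;U_{j+1}\mid\cD_{j+1})\le2\eps^2+H_j/4 .
\]
To bound $e_{j+1}$, estimate $\theta^y$ by $\tilde\theta^y+2U_{j+1}$. The error is
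\[
(\theta^y-\bar\theta^y)+2(\Delta^y-U_{j+1}).
\]
The two terms are orthogonal in expectation, since $U_{j+1}$ is independent of $\theta$ given $(U_j,\cD_{j+1})$. Their mean squared norms are at most $e_j$ and $4\eta^2$. This proves \eqref{eq:rec}.

After $k$ rounds, $H_k\le4^{-k}H_0+\frac83\eps^2\le4\eps^2$ and $e_k\le\eps^2+4k\eta^2$. Every entry of $\theta^y$ lies in $[-1,1]$, so Pinsker's inequality gives
\[
\E\big\|\E[\theta^y\mid U_k,\cD_k]-\E[\theta^y\mid\cD_k]\big\|^2\le2H_k .
\]
The estimator $\E[\theta^y\mid\cD_k]$ uses no advice, and its Bayes risk is at most $e_k+2H_k\le9\eps^2+4k\eta^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $k$ be as in Lemma~\ref{lem:halving}, and put
\[
\Lambda=\max\{k,\ 12+6\ln(m/\eps^2)\}=O(\log D),\qquad \eta^2=33\Lambda\eps^2 .
\]

\emph{Step 1: an information bound for every prior.}
Fix a prior $\pi$, and let $\sigma^2=\max_v\E_\pi\|\theta^s\|_v^2$. Let $\pi'$ be the law of $\theta/\sqrt\Lambda$. It is a prior, because $\Theta$ is convex and contains $0$. Choose
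\[
t=\min\big\{\lceil B/\eps^2\rceil,\ 1+\lfloor\Lambda/(12\sigma^2)\rfloor\big\},
\]
where the second entry is infinite if $\sigma=0$.

In the definition of $\delta(\pi',t)$, the variable $\Lambda\Sigma$ is a sum of $t$ independent terms in $[0,1]$. All but the first have mean at most $\sigma^2$. Since $e^a\le1+2a$ on $[0,1]$,
\[
\E e^{\Lambda\Sigma}\le e\,(1+2\sigma^2)^{t-1}\le e^{1+\Lambda/6}.
\]
Moreover, $e^{2\Sigma}\mathbf 1\{\Sigma>1/3\}\le e^{2/3}e^{\Lambda(\Sigma-1/3)}$. Hence $\delta(\pi',t)\le e^{2-\Lambda/6}\le\eps^2/m$.

Apply Lemma~\ref{lem:decoy} to $\pi'$, and multiply the output by $\sqrt\Lambda$. The resulting channel has squared error at most $\Lambda(32\eps^2+\negl)\le\eta^2$ on the support of $\pi$. By \eqref{eq:info},
\begin{equation}\label{eq:allpriors}
R_\eta(\pi)\le\eps^2+\frac{12B}{\Lambda}\max_v\E_\pi\|\theta^s\|_v^2+\frac n\Lambda\,\E_\pi\|\theta^y\|^2 .
\end{equation}

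\emph{Step 2: choosing the sampling distribution.}
Define
\[
G(\mu,\pi)=R_\eta(\pi)-\frac{12B}\Lambda\E_\pi\|\theta^s\|_\mu^2-\frac n\Lambda\E_\pi\|\theta^y\|^2 .
\]
This function is affine in $\mu$ and concave in $\pi$. By \eqref{eq:allpriors}, $\min_\mu G(\mu,\pi)\le\eps^2$ for every $\pi$. The minimax theorem gives a single $\mu$ with $G(\mu,\pi)\le\eps^2$ for all $\pi$. This is the second inequality in \eqref{eq:hyp} for the seminorm
\[
\|\theta\|_*^2=\frac{12B}\Lambda\|\theta^s\|_\mu^2+\frac n\Lambda\|\theta^y\|^2 .
\]

\emph{Step 3: the estimator.}
Define $Q_\theta$ as follows. With probability $B/(B+n)$, draw a reduced corpus example with context from $\mu$. Otherwise, draw a reduced labeled example. Record which kind was drawn. By \eqref{eq:reduced}, $Q_\theta$ is affine in $\theta$.

Signs with means $a$ and $a'$ have divergence at least $(a-a')^2/2$. For $\Delta=\theta-\theta'$, \eqref{eq:norms} therefore gives
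\[
\KL(Q_\theta\,\|\,Q_{\theta'})\ge\frac{B}{B+n}\cdot\frac{\|\Delta^s\|_\mu^2}{8}+\frac n{B+n}\cdot\frac{\|\Delta^y\|^2}{72}
\ge\frac{\Lambda\,\|\Delta\|_*^2}{96(B+n)} .
\]
So Lemma~\ref{lem:halving} applies with $N=\lceil96(B+n)/\Lambda\rceil$. Its estimator has squared error $O(\eps^2\log^2D)$ and uses $kN\le96(B+n)+k$ draws.

The expected numbers of corpus draws and labeled draws are at most $96B+k$ and $96n+k$. A binomial variable $X$ satisfies $\E e^X\le e^{2\E X}$, so it exceeds $2\E X+\log^2D$ with negligible probability. The budgets in the theorem therefore suffice to simulate the draws. By Section~\ref{app:pre}, the resulting predictor has excess risk $O(\eps^2\log^2D)$. \qed

\subsection{Proof of Theorem~\ref{thm:law}}\label{app:law}

We first specialize Lemma~\ref{lem:decoy} to a hypercube of heads.

\begin{lemma}\label{lem:cube}
Suppose that Assumption~\ref{ass} holds. Let $D^{-O(1)}\le\alpha\le1/2$, and let $c_1>0$ be a constant. Let $\xi_1,\dots,\xi_J$ be heads with disjoint supports such that
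\[
|\xi_j|\le\alpha,\qquad\|\xi_j\|^2\ge c_1\alpha^2/J,\qquad\alpha^2\Neff(B)\le J/12 .
\]
Put $\xi=\sum_j\tau_j\xi_j$ for independent uniform signs $\tau_j$, and $\theta=(\xi/\kappa,\xi)$. Then every efficient two-phase learner has $\E\,\Risk(\theta)\ge c_1\alpha^2/500$.
\end{lemma}

\begin{proof}
If $B\le m$, apply Lemma~\ref{lem:decoy} with $t=\lfloor\kappa^2/(3\alpha^2)\rfloor\ge\kappa^2/(6\alpha^2)$. Then $\Sigma\le1/3$ always, so $\delta(\pi,t)=0$.

If $m<B$, run the learner on the true model and define $\hat\xi$ as in \eqref{eq:extract}. Compare with the model whose heads are zero, as in Step~3 of Lemma~\ref{lem:decoy}. Given the key, each corpus example contributes at most $\alpha^2/\kappa^2$ to the information, and each label at most $\alpha^2$.

In both cases,
\[
\E\|\hat\xi-\xi\|^2\le16\,\E\,\Risk(\theta)+\negl,\qquad I(\theta;\hat\xi)\le6\alpha^2\Neff(B)\le J/2 .
\]
Estimate $\tau_j$ by the sign of $\langle\hat\xi,\xi_j\rangle$, breaking ties arbitrarily. Let $p$ be the error probability, averaged over $j$. The signs are independent, so $\sum_jI(\tau_j;\hat\xi)\le J/2$. By Fano's inequality and concavity, the binary entropy of $p$ is at least $\ln2-1/2$. Hence $p\ge0.04$. An error at $j$ contributes at least $\|\xi_j\|^2$ to $\|\hat\xi-\xi\|^2$. Thus $\E\|\hat\xi-\xi\|^2\ge0.04\,c_1\alpha^2$, and the lemma follows.
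\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
(a) In each context, choose $\lfloor q/2\rfloor$ disjoint pairs of feature values. This gives $J\ge D/3$ pairs. Let $\xi_j$ take the values $\alpha$ and $-\alpha$ on the $j$-th pair, and zero elsewhere. Then $\|\xi_j\|^2=2\alpha^2/D\ge2\alpha^2/(3J)$. Apply Lemma~\ref{lem:cube} with $\alpha^2=\min\{1/4,\,J/(12\Neff(B))\}$.

(b) Store $m'=\min\{m,\lfloor B/\ell\rfloor\}$ examples. If $m'\ge1$, then after recovering the key compute
\begin{equation}\label{eq:counter}
\hat\zeta(v,c)=\frac{\kappa D}{m'}\sum_{i=1}^{m'}s_i\,\mathbf 1\{(v_i,c_i)=(v,c)\}.
\end{equation}
By \eqref{eq:reduced}, this is unbiased for $(A\xi)(v,c)$, with variance at most $\kappa^2D/m'$. The analogous estimate from the remaining labels uses $3\tilde y_i$ in place of $\kappa s_i$, and has variance at most $18D/n$. Take the estimate with the smaller variance bound, apply $A^{-1}$, and clip each entry to $[-1,1]$. By \eqref{eq:norms}, the squared error is $O(\min\{1,D/\Neff(B/\ell)\})$.

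(c) Recover the key first, and use the same estimator with $m'=m$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:owf}}\label{app:owf}

(a) One-way functions yield pseudorandom functions $F_h:\{\pm1\}^r\to\{\pm1\}$ with $r$-bit keys \citep{hill,ggm}. Take $r=\lceil D^{1/(2c)}\rceil$, $q=2$, and uniform contexts. Let $w=(w_0,w',w'')$ be uniform on $\{\pm1\}^{1+r+r}$, and put
\[
b=\varphi_h(w)=w_0F_h(w'),\qquad a_h(w)=\sign\langle h,w''\rangle .
\]
Assumption~\ref{ass}(i) follows from pseudorandomness, because polynomially many inputs $w'$ are distinct except with negligible probability. Part~(ii) holds with $A=I$. Since $f_{h,\xi}$ has mean zero and is independent of $w''$, part~(iii) follows as in Appendix~\ref{app:parity}, with $n_0=\lceil r\log^2D\rceil$.

Use the prior from the proof of Theorem~\ref{thm:law}(a), with $J=D/2$, $\alpha=1/2$ and $\kappa=2^{\lceil c\log_2D\rceil}$. This family is samplable with $C=r+J$. If $B\le D^c$ and $n\le D/7$, then $\Neff(B)\le D/6$, and Lemma~\ref{lem:cube} gives risk $\Omega(1)$. By Theorem~\ref{thm:law}(c), a joint learner with $m=\kappa^2D^2$ and $2n_0\le D^{1/c}$ labels has risk $O(1/D)$.

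(b) We use the theorem of \citet{luby}. If one-way functions do not exist, then for every polynomial-time function $f$ and every inverse polynomial $\delta$, there is an efficient algorithm $\mathcal I$ with the following property. For uniform $X$ and infinitely many input lengths, $(\mathcal I(f(X)),f(X))$ is within total variation $\delta$ of $(X,f(X))$.

Apply this to the map from the random bits of the samplers to a corpus of $m'$ examples. For infinitely many $D$, we can efficiently draw $\hat\phi$ from the posterior of $\phi$ given that corpus, up to average total variation $\delta$. The checkpoint is $\hat\phi$.

Let $\pi$ be the law of $\phi$, and let $P_a$ be the law of one example under $\phi=a$. Write $p_a=P_a^{\otimes m'}$ and $p=\sum_a\pi_ap_a$. For exact posterior sampling,
\[
\mathbb P(\phi=a,\hat\phi=a')=\sum_X\frac{\pi_ap_a(X)\,\pi_{a'}p_{a'}(X)}{p(X)}
\le\sqrt{\pi_a\pi_{a'}}\sum_X\sqrt{p_a(X)p_{a'}(X)}
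\le\sqrt{\pi_a\pi_{a'}}\,e^{-m'\TV(P_a,P_{a'})^2/2}.
\]
Suppose that the joint learner uses $m$ corpus examples. Since $\sum_{a,a'}\sqrt{\pi_a\pi_{a'}}\le2^C$, a polynomial $m'$ ensures that $\TV(P_\phi,P_{\hat\phi})\le\delta/m$, except with probability $\delta$.

The second phase draws $m$ synthetic examples from $P_{\hat\phi}$, and runs the joint learner on them and the labels. Together with the test example, this input is within total variation $3\delta$ of a true input. The loss is bounded, so it suffices to take $\delta$ to be a small multiple of $\eps$. \qed

\section{Proofs for Section~\ref{sec:parity}}\label{app:parity}

\begin{proof}[Proof of Lemma~\ref{lem:parity}]
The set $\cH$ omits a negligible fraction of all keys, so part~(i) of Assumption~\ref{ass} is LPN. In the subexponential case, take $r=\lceil(\log D)^{\max\{2,2/c\}}\rceil$. Part~(ii) holds exactly, with diagonal entries $3/4$.

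For part~(iii), $f_{h,\xi}(v,\cdot)$ is a multiple of a parity of at least two variables, so $\E[f_{h,\xi}(x)w_j]=0$. By symmetry and Khintchine's inequality,
\[
h_j\,\E[yw_j]=\frac{\E|\langle h,w\rangle|}{2r}\ge\frac1{\sqrt{8r}} .
\]
Estimate $h_j$ by the sign of the empirical mean of $yw_j$. By Hoeffding's inequality, some coordinate is wrong with probability at most $re^{-n_0/(16r)}$, which is negligible.
\end{proof}

\section{Proofs for Section~\ref{sec:index}}

\begin{proof}[Proof of Lemma~\ref{lem:index}]
Part~(i) of Assumption~\ref{ass} follows by quantizing the second entry of a CLWE sample.

A Gaussian of variance at least $r$, reduced modulo $1$, is within total variation $e^{-\Omega(r)}$ of uniform, as its Fourier series shows. Let $A$ be the transition matrix from $\varphi_h(w)$ to $b$ when the phase is exactly uniform. It is circulant, hence doubly stochastic. The noise changes the bin with probability at most $\E|qe|\le1/10$. This gives part~(ii).

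The phase is still negligibly close to uniform given $w_j$. Heads have mean zero, so $\E[f_{h,\xi}(x)\sign(w_j)]$ is negligible. Therefore
\[
h_j\,\E[y\sign(w_j)]\ge\frac1\pi\arcsin(r^{-1/2})-\negl\ge\frac1{4\sqrt r},
\]
and Hoeffding's inequality gives part~(iii) as before.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:index}]
(a) Let $J=\lceil(12\Neff(B))^{1/(2\beta+1)}\rceil$, which is at most $q/4$ for large $D$. Put
\[
L=\lfloor q/(4J)\rfloor\ge q/(8J),\qquad \alpha=\tfrac12(L/q)^\beta\in\big[\tfrac1{16}J^{-\beta},\tfrac12J^{-\beta}\big].
\]
Choose $J$ disjoint arcs of length $4L$. On the $j$-th arc, let $\xi_j$ interpolate the values $0,\alpha,0,-\alpha,0$ linearly at spacing $L$. Let it vanish elsewhere. Then $\xi_j$ has mean zero, and $\|\xi_j\|^2\ge2L\alpha^2/(3q)\ge\alpha^2/(12J)$.

Over a cyclic distance $d$, any signed sum of the $\xi_j$ changes by at most
\[
\min\{2\alpha,\alpha d/L\}\le2\alpha(d/L)^\beta=(d/q)^\beta .
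\]
So it belongs to $\Xi_\beta$. Finally, $\alpha^2\Neff(B)\le J^{-2\beta}\Neff(B)\le J/12$. Lemma~\ref{lem:cube} gives risk $\Omega(J^{-2\beta})$.

(b) Write $N=\Neff(B/\ell)$. Split $\mathbb Z_q$ into $J=\lceil N^{1/(2\beta+1)}\rceil$ arcs whose lengths differ by at most one. Take the estimate $\hat\zeta$ of $A\xi$ from the proof of Theorem~\ref{thm:law}(b), average it over each arc, and clip it to $[-1,1]$. By \eqref{eq:counter} and its analogue for labels, each average has variance $O(J/N)$. The noise moves the feature by $O(1)$ bins in expectation, so $|A\xi-\xi|=O(q^{-\beta})$. The head varies by $O(J^{-\beta})$ on an arc. The squared error is thus $O(J/N+J^{-2\beta})=O(N^{-2\beta/(2\beta+1)})$.

(c) The unit H\"older ball of exponent $\beta$ on an interval has metric entropy $O(\eps^{-1/\beta})$ in the supremum norm \citep{kt}. The same bound holds for $\Xi_\beta$, whose elements are restrictions of such functions. Apply Proposition~\ref{prop:unbounded} with $\eps$ equal to a large multiple of $B^{-\beta}$, so that $\cC_\Phi(\eps)\le B$.
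\end{proof}

\end{document}
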